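# Necessary and sufficient damping for an FR-type projection algorithm for monotone operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Abubakar, Muangchoo, Ibrahim, Abubakar and Rano damp the Fletcher–Reeves parameter by a constant $\mu>1$. They prove that the residuals of the resulting projection method have limit inferior zero on solvable, convex constrained, monotone Lipschitz equations. We replace $\mu$ by an arbitrary sequence $\mu_k\ge0$ and determine exactly which sequences work. The iterates converge to a solution of every solvable monotone Lipschitz problem if and only if $\sum_k\mu_k=\infty$. They converge to a solution of every solvable monotone continuous problem if and only if $\limsup_k\mu_k>0$. For solvable problems with a locally Lipschitz paramonotone operator, no damping is needed. In the Lipschitz case with constant $\mu>0$, a residual below $\varepsilon$ is reached in $O(\varepsilon^{-4}+\mu^{-1}\varepsilon^{-3})$ iterations. For this algorithm, the order $\varepsilon^{-4}$ is sharp for fixed $\mu$, and the order $\mu^{-1}$ is sharp for fixed $\varepsilon$.

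**Mathematics Subject Classification** 65K05 · 90C52 · 90C56 · 47H05

## 1 Introduction

Let $\vartheta:\mathbb R^n\to\mathbb R^n$ be continuous and let $B\subseteq\mathbb R^n$ be nonempty, closed and convex. The problem studied here is:

$$\text{find } w\in B\ \text{ with }\ \vartheta(w)=0. \tag{1}$$

Its solution set is written $Sol(B,\vartheta)$.

For monotone $\vartheta$ and large $n$, a common approach combines a conjugate gradient (CG) direction with the hyperplane projection step of Solodov and Svaiter [14]. Methods of this kind based on the Fletcher–Reeves (FR) parameter [3] were given, among others, by Papp and Rapajić [13] and by Abubakar et al. [1]. The MFRDF method of [1] uses the CG parameter

$$\beta_k:=\frac{\|\vartheta(w_k)\|^2}{\mu_k\|\vartheta(w_k)\|\|d_{k-1}\|+\|\vartheta(w_{k-1})\|^2} \tag{2}$$

with $\mu_k\equiv\mu>1$, where $w_k$ is the iterate and $d_k$ the search direction. We call $\mu_k$ the *damping*. For $\mu_k\equiv0$, the direction is the one that Zhang, Zhou and Li [17] proved convergent for smooth minimization. The main theorem of [1] states that $\liminf_k\|\vartheta(w_k)\|=0$ if $\vartheta$ is monotone and Lipschitz continuous and (1) is solvable.

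For related methods, weaker assumptions on $\vartheta$ are known to suffice. Ibrahim et al. [7] treat pseudomonotone operators without Lipschitz continuity; see also Hamiss et al. [6] for the monotone case. Gonçalves and Menezes [5] and Ou and Li [12] give frameworks covering many directions, and Kimiaei et al. [10] impose an angle safeguard. To our knowledge, these analyses all rely on bounded directions, usually through an estimate $\|d_k\|\le c\|\vartheta(w_k)\|$. In [1], the damping supplies this estimate with $c=1+2/\mu$. For variable $\mu_k\le1$, that argument requires $\sum_k\mu_k^4=\infty$. For constant $\mu\le1$, it gives $O(\mu^{-4}\varepsilon^{-4})$ iterations.

We find the exact conditions on the damping. Table 1 lists them; they hold for every admissible choice of the other parameters.

**Table 1** Convergence on every solvable problem of a class, from every starting point

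| Class of operators | Necessary and sufficient condition on $\mu_k\ge0$ |
|---|---|
| Monotone and continuous | $\limsup_k\mu_k>0$ |
| Monotone and (locally) Lipschitz | $\sum_k\mu_k=\infty$ |
| Paramonotone and locally Lipschitz | None |

Sufficiency in the first row follows by the standard argument. The third row uses an estimate from [17]. The main contributions are the second row, the iteration bound that accompanies it, and necessity in the first row. The second row admits $\mu_k=1/k$, for which $\|d_k\|/\|\vartheta(w_k)\|$ can be unbounded. In place of a bound on this ratio, we use a telescoping inequality (Lemma 2.9). The second row also shows that the undamped method can fail, and we exhibit the failure on a linear equation in two variables.

Section 2 states the algorithm and proves the positive results, under an assumption weaker than monotonicity. Section 3 constructs the examples that prove necessity and sharpness. Section 4 concludes.

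**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_B$ for the projection onto $B$, and $e_1,e_2,\dots$ for the standard basis. For $g\ne0$, $Q_g:=I-gg^T/\|g\|^2$. We abbreviate $\vartheta_k:=\vartheta(w_k)$ and $f_k:=\|\vartheta_k\|$.

## 2 Algorithm and convergence analysis

The operator $\vartheta$ is called:

1. *monotone* if $(\vartheta(y_1)-\vartheta(y_2))^T(y_1-y_2)\ge0$ for all $y_1,y_2\in\mathbb R^n$;
2. *paramonotone* if, in addition, equality implies $\vartheta(y_1)=\vartheta(y_2)$ (see [8]).

Gradients of convex functions, cocoercive operators and strictly monotone operators are paramonotone.

With $\beta_k$ given by (2), the three-term direction of [1] can be written as

$$d_0:=-\vartheta_0,\qquad d_k:=-\vartheta_k+\beta_kQ_{\vartheta_k}d_{k-1},\quad k\ge1. \tag{3}$$

**Algorithm 1: MFRDF with variable damping**

**Input.** $w_0\in B$, $\varpi>0$, $0<\eta<2$, $0<\rho<1$, $t>0$, and numbers $\mu_k\ge0$ for $k\ge1$. Set $k:=0$.

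**Step 1.** If $\vartheta_k=0$, stop.

**Step 2.** Form $d_k$ from (2)–(3).

**Step 3.** Test $\alpha=\varpi,\varpi\rho,\varpi\rho^2,\dots$ until the trial point $\varphi=w_k+\alpha d_k$ satisfies

$$\vartheta(\varphi)\ne0\quad\text{and}\quad-\vartheta(\varphi)^Td_k\ge t\alpha\|\vartheta(\varphi)\|\|d_k\|^2. \tag{4}$$

Call the accepted values $\alpha_k$ and $\varphi_k$.

**Step 4.** Set

$$w_{k+1}:=P_B[w_k-\eta\gamma_k\vartheta(\varphi_k)],\qquad\gamma_k:=\frac{\vartheta(\varphi_k)^T(w_k-\varphi_k)}{\|\vartheta(\varphi_k)\|^2}. \tag{5}$$

**Step 5.** Increase $k$ by one and return to Step 1.

*Remark 2.1* The inequality in (4) is the line search of Li and Li [11]. In [1], a trial point with $\vartheta(\varphi)=0$ ends the run. Such a point may lie outside $B$, so we continue backtracking instead. Apart from this, Algorithm 1 with $\mu_k\equiv\mu$ is MFRDF with zero tolerance.

We say that the algorithm *converges* if it stops in Step 1 or if $\{w_k\}$ converges to a point of $Sol(B,\vartheta)$. The following conditions will be used.

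**Condition 2.2** $B$ is nonempty, closed and convex, and $\vartheta$ is continuous on $\mathbb R^n$.

**Condition 2.3** $Sol(B,\vartheta)\neq\emptyset$, and $\vartheta(y)^T(y-\tilde w)\ge0$ for all $y\in\mathbb R^n$ and $\tilde w\in Sol(B,\vartheta)$.

**Condition 2.4** $\vartheta$ is locally Lipschitz continuous on $\mathbb R^n$.

**Condition 2.5** For some $\tilde w\in Sol(B,\vartheta)$, every $y\in B$ with $\vartheta(y)^T(y-\tilde w)=0$ satisfies $\vartheta(y)=0$.

Condition 2.3 is of the type used in [15]. It holds for every solvable problem with a monotone or pseudomonotone operator. Condition 2.5 holds for every solvable problem with a paramonotone operator.

Whenever $f_k>0$, put

$$v_k:=\frac{d_k}{f_k^2},\qquad q_k:=\frac{f_k^2}{\|d_k\|},\qquad r_k:=\alpha_k\|d_k\|,\qquad s_k:=\gamma_k\|\vartheta(\varphi_k)\|. \tag{6}$$

Set $v_{-1}:=0$ and $\mu_0:=0$. For $g\ne0$ and $\mu\ge0$, define

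$$T_{g,\mu}(v):=-\frac{g}{\|g\|^2}+\frac{Q_gv}{1+\mu\|g\|\|v\|}. \tag{7}$$

**Lemma 2.6** *The directions (2)–(3) satisfy*

$$\vartheta_k^Td_k=-f_k^2,\qquad 0<q_k\le f_k\le\|d_k\|,\qquad v_k=T_{\vartheta_k,\mu_k}(v_{k-1}). \tag{8}$$

*Proof* The first identity holds because $\vartheta_k^TQ_{\vartheta_k}=0$. The inequalities follow from it by the Cauchy–Schwarz inequality. For the last identity, divide (3) by $f_k^2$ and substitute $d_{k-1}=f_{k-1}^2v_{k-1}$. □

The map $T_{g,0}$ is the projection onto the hyperplane $\{v:g^Tv=-1\}$. Thus the scaled directions follow a damped Kaczmarz iteration [9], a fact that guides the construction in Sect. 3.

**Lemma 2.7** *Under Condition 2.2, Step 3 terminates. With $\varphi_k':=w_k+\rho^{-1}\alpha_kd_k$,*

$$tr_k^2\le s_k\le r_k\le 1/t, \tag{9}$$

$$q_k\le\max\Big\{\frac{r_k}{\varpi},\ \|\vartheta(\varphi_k')-\vartheta_k\|+\frac{tr_k}{\rho}\|\vartheta(\varphi_k')\|\Big\}. \tag{10}$$

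*Proof* As $\alpha\to0$, we have $-\vartheta(w_k+\alpha d_k)^Td_k\to f_k^2>0$, so (4) holds for small $\alpha$. The inequality in (4) is equivalent to $s_k\ge tr_k^2$. The Cauchy–Schwarz inequality gives $s_k\le r_k$, and (9) follows.

If $\alpha_k=\varpi$, then $q_k\le\|d_k\|=r_k/\varpi$. Otherwise $\varphi_k'$ was rejected, so

$$-\vartheta(\varphi_k')^Td_k\le t\rho^{-1}\alpha_k\|\vartheta(\varphi_k')\|\|d_k\|^2.$$

Insert this in $f_k^2=(\vartheta(\varphi_k')-\vartheta_k)^Td_k-\vartheta(\varphi_k')^Td_k$ and divide by $\|d_k\|$. □

Fix $\tilde w\in Sol(B,\vartheta)$ and let $D:=\|w_0-\tilde w\|$. Let $\Omega$ be the closed ball with center $\tilde w$ and radius $D+1/(\rho t)$. Under Condition 2.4, let $L$ be a Lipschitz constant of $\vartheta$ on $\Omega$, and put

$$M:=L\Big(D+\frac1{\rho t}\Big),\qquad\Lambda:=\frac1t\max\Big\{\frac1\varpi,\frac{L+tM}{\rho}\Big\}^2.$$

**Lemma 2.8** *Assume Conditions 2.2 and 2.3, and let $\nu_k:=\vartheta(\varphi_k)/\|\vartheta(\varphi_k)\|$. Then $\|w_{k+1}-w_k\|\le\eta s_k$ and*

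$$\|w_{k+1}-\tilde w\|^2\le\|w_k-\tilde w\|^2-\eta(2-\eta)s_k^2-2\eta s_k\,\nu_k^T(\varphi_k-\tilde w). \tag{11}$$

*Hence $\|w_k-\tilde w\|$ is nonincreasing and*

$$\sum_ks_k^2\le\frac{D^2}{\eta(2-\eta)}. \tag{12}$$

*On an infinite run, $r_k\to0$ and $q_k\to0$. If Condition 2.4 also holds, then*

$$q_k^2\le\Lambda s_k,\qquad\|\vartheta_{k+1}-\vartheta_k\|\le2Ls_k. \tag{13}$$

*Proof* We have $w_{k+1}=P_B[w_k-\eta s_k\nu_k]$ and $\nu_k^T(w_k-\tilde w)=s_k+\nu_k^T(\varphi_k-\tilde w)$. Since $P_B$ is nonexpansive and fixes $w_k$ and $\tilde w$, the first two claims follow. By Condition 2.3, $\nu_k^T(\varphi_k-\tilde w)\ge0$. Summing (11) therefore gives (12).

By (9), the points $w_k$, $\varphi_k$ and $\varphi_k'$ lie in $\Omega$. On an infinite run, (9) and (12) give $r_k\to0$. As $\vartheta$ is bounded and uniformly continuous on $\Omega$, (10) then gives $q_k\to0$.

Under Condition 2.4 we have $\|\vartheta\|\le M$ on $\Omega$. So (10) and (9) give $q_k^2\le\Lambda tr_k^2\le\Lambda s_k$. Finally, $\|\vartheta_{k+1}-\vartheta_k\|\le L\eta s_k\le2Ls_k$. □

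The next lemma is the central estimate. Its first inequality is the familiar one from [17]. The second shows that the damping raises $q_k$ by an amount linear in $\min\{\mu_k,1/4\}$. Under (13), and while $f_k$ stays away from zero, all the opposing terms are of order $s_{k-1}^2$ and hence summable.

**Lemma 2.9** *Let $k\ge1$, $\Delta_k:=\|\vartheta_k-\vartheta_{k-1}\|$ and $0\le\delta\le\min\{\mu_k,1/4\}$. Then*

$$q_k^{-2}\le q_{k-1}^{-2}+f_k^{-2}, \tag{14}$$

$$q_k-q_{k-1}\ge\frac{\delta f_k}{2}-\frac{2q_{k-1}^2\Delta_k}{f_k^2}-\frac{4\delta q_{k-1}^4}{f_k^3}-\frac{\delta\Delta_k^2}{2f_k}. \tag{15}$$

*Proof* Write $f=f_k$, $q=q_{k-1}$, $\Delta=\Delta_k$ and $p=q+\delta f$. Let $u=d_{k-1}/\|d_{k-1}\|$ and $b=-\vartheta_k^Tu$. Since $-\vartheta_{k-1}^Tu=q$, we have $b\ge q-\Delta$. By (8),

$$v_k=-\frac{\vartheta_k}{f^2}+\frac{Q_{\vartheta_k}u}{q+\mu_kf}.$$

The two terms are orthogonal, and $\|Q_{\vartheta_k}u\|^2=1-b^2/f^2$. Therefore

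$$\frac1{q_k^2}\le\frac1{f^2}+\frac{1-b^2/f^2}{p^2}=\frac1{p^2}\Big(1+\frac{p^2-b^2}{f^2}\Big).$$

As $p\ge q$, the middle expression gives (14).

Next, $p^2-b^2\le2p(p-b)\le2p(\delta f+\Delta)$. Using $(1+x)^{-1/2}\ge1-x/2$ for $x\ge0$, we obtain

$$q_k\ge p-\frac{p^2}{f^2}(\delta f+\Delta).$$

Since $p^2\le2q^2+2\delta^2f^2$, it follows that

$$q_k-q\ge\delta f-\frac{2q^2\Delta}{f^2}-\frac{2\delta q^2}{f}-2\delta^3f-2\delta^2\Delta.$$

Now (15) follows from the three estimates

$$\frac{2q^2}{f}\le\frac f4+\frac{4q^4}{f^3},\qquad2\delta^3f\le\frac{\delta f}{8},\qquad2\delta^2\Delta\le\frac{\delta\Delta}{2}\le\frac{\delta f}{8}+\frac{\delta\Delta^2}{2f}.\qquad\square$$

**Theorem 2.10** *Assume Conditions 2.2 and 2.3. Algorithm 1 converges in each of the following cases:*

*(a) $\limsup_k\mu_k>0$;*

*(b) Condition 2.4 holds and $\sum_k\mu_k=\infty$;*

*(c) Conditions 2.4 and 2.5 hold, and $\mu_k\ge0$ is arbitrary.*

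*Moreover, if Condition 2.4 holds, $0<\varepsilon\le1/4$, and $\|\vartheta(w_k)\|\ge\varepsilon$ for $k=0,\dots,N$, then*

$$\sum_{k=1}^N\min\{\mu_k,\varepsilon\}\le\frac{C}{\varepsilon^3},\qquad C:=2LD+\frac{2(2\Lambda+L)^2D^2}{\eta(2-\eta)}. \tag{16}$$

*Proof* We prove (16) first. Apply (15) with $\delta=\delta_k:=\min\{\mu_k,\varepsilon\}$, and note that $\delta_k\le\varepsilon\le f_k$. By (13),

$$q_k-q_{k-1}\ge\frac{\varepsilon\delta_k}{2}-\Big(\frac{4\Lambda L}{\varepsilon^2}+\frac{4\Lambda^2}{\varepsilon^2}+2L^2\Big)s_{k-1}^2\ge\frac{\varepsilon\delta_k}{2}-\frac{(2\Lambda+L)^2}{\varepsilon^2}s_{k-1}^2.$$

Summing over $k=1,\dots,N$ and using (12) and $q_N\le f_N\le LD$ gives (16).

Now let the run be infinite. If $\liminf_kf_k=0$, a subsequence of the bounded sequence $\{w_k\}$ converges to a solution. By Lemma 2.8, the distance to that solution is nonincreasing, so the whole sequence converges to it. It remains to exclude the possibility that $f_k\ge\varepsilon$ for all $k$ and some $\varepsilon\in(0,1/4]$.

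(a) If $\mu_k>0$, then (2)–(3) give $\|d_k\|\le(1+1/\mu_k)f_k$, that is, $f_k\le(1+1/\mu_k)q_k$. Along a subsequence on which $\mu_k$ is bounded away from zero, this contradicts $q_k\to0$.

(b) Here $\sum_k\min\{\mu_k,\varepsilon\}=\infty$, which contradicts (16).

(c) Take $\tilde w$ from Condition 2.5. Since $r_k\to0$, every cluster point $y$ of $\{\varphi_k\}$ lies in $B$ and has $\|\vartheta(y)\|\ge\varepsilon$. Conditions 2.3 and 2.5 give $\vartheta(y)^T(y-\tilde w)>0$. By compactness, $\liminf_k\nu_k^T(\varphi_k-\tilde w)>0$. Then (11) gives $\sum_ks_k<\infty$, and (13) gives $\sum_kq_k^2<\infty$. But (14) and $q_0=f_0$ give $q_k^2\ge\varepsilon^2/(k+1)$, a contradiction. □

**Corollary 2.11** *Assume Conditions 2.2–2.4. Let $0<\varepsilon\le1/4$, and suppose that $\|\vartheta(w_k)\|\ge\varepsilon$ for $k=0,\dots,N$.*

1. *If $\mu_k\equiv\mu>0$, then $N\le C\max\{\varepsilon^{-4},\mu^{-1}\varepsilon^{-3}\}$.*
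2. *If $\mu_k\ge k^{-1/4}$ for all $k\ge1$, then $N\le\max\{C,C^{4/3}\}\,\varepsilon^{-4}$.*

*Proof* The sum in (16) is at least $N\min\{\mu,\varepsilon\}$ in the first case and $N\min\{N^{-1/4},\varepsilon\}$ in the second. □

*Remark 2.12* The proof of Theorem 2.10 uses (2) only to bound the length of the component of $d_k$ orthogonal to $\vartheta_k$. The theorem therefore holds for every CG parameter in (3) whose absolute value is at most the right side of (2). This parallels the condition $|\beta_k|\le\beta_k^{FR}$ of Gilbert and Nocedal [4] in minimization. The numbers $\mu_k$ may also be chosen during the run.

## 3 Worst-case examples of monotone operator equations

Throughout this section, $\varpi,\eta,\rho,t$ are arbitrary admissible parameters and the sequence $\{\mu_k\}$ is fixed in advance. In every example, $0\in Sol(B,\vartheta)$.

The first example shows that summable damping permits only a bounded amount of progress.

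**Theorem 3.1** *Let $B=\mathbb R^2$, $\vartheta(x,y)=(-y,x)$ and $w_0\ne0$. Then Algorithm 1 never stops, and for every $N$,*

$$\|\vartheta(w_N)\|=\|w_N\|\ge\|w_0\|-\frac1t\Big(3\pi+6\sum_{k=1}^N\mu_k\Big). \tag{17}$$

*In particular, if $\sum_k\mu_k<\infty$, the algorithm fails to converge from every sufficiently distant starting point.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, so that $\vartheta(w)=\mathrm iw$, and put $R_k=\|w_k\|$. We show inductively that $w_k\ne0$ and $d_k=(\tau_k-\mathrm i)w_k$ with $\tau_k\ge0$. This holds for $k=0$ with $\tau_0=0$.

Write $\tau=\tau_k$, $\alpha=\alpha_k$ and $U=\sqrt{\alpha^2+(1+\alpha\tau)^2}\ge1$. Then

$$\vartheta(\varphi_k)=(\alpha+\mathrm i(1+\alpha\tau))w_k,\qquad-\vartheta(\varphi_k)^Td_k=R_k^2,\qquad\gamma_k=\frac{\alpha}{U^2}\le\frac12.$$

The test (4) reads $t\alpha UR_k(1+\tau^2)\le1$. With $g_k:=\eta\gamma_k\in(0,1)$, we have $w_{k+1}=zw_k$, where

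$$z=1-g_k\alpha-\mathrm ig_k(1+\alpha\tau)\ne0,\qquad|z|^2=1-(2-\eta)g_k\alpha.$$

Consequently,

$$0\le R_k-R_{k+1}\le R_k(1-|z|^2)\le2g_k\alpha R_k\le\frac2t\cdot\frac{g_k}{1+\tau_k^2}. \tag{18}$$

The map $Q_{\vartheta_{k+1}}$ is the projection onto the real line through $w_{k+1}$, and

$$d_k^Tw_{k+1}=R_k^2\big[\tau(1-g_k\alpha)+g_k(1+\alpha\tau)\big]=R_k^2(\tau+g_k).$$

So (2)–(3) give $d_{k+1}=(\tau_{k+1}-\mathrm i)w_{k+1}$ with

$$\tau_{k+1}=\frac{\tau_k+g_k}{1+\mu_{k+1}|z|\sqrt{1+\tau_k^2}}\ge0. \tag{19}$$

This completes the induction.

Let $\sigma=\tau_k+g_k$. For $\mu\ge0$, the derivative of $\mu\mapsto\arctan\big(\sigma/(1+\mu\sqrt{1+\sigma^2})\big)$ is

$$-\frac{\sigma\sqrt{1+\sigma^2}}{(1+\mu\sqrt{1+\sigma^2})^2+\sigma^2}\ge-1.$$

Also $|z|\sqrt{1+\tau_k^2}\le\sqrt{1+\sigma^2}$, and $1+\sigma^2\le3(1+\tau_k^2)$ because $g_k<1$. Hence

$$\arctan\tau_{k+1}\ge\arctan\sigma-\mu_{k+1}\ge\arctan\tau_k+\frac{g_k}{3(1+\tau_k^2)}-\mu_{k+1}.$$

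Summation gives $\sum_{k<N}g_k/(1+\tau_k^2)\le3\pi/2+3\sum_{k=1}^N\mu_k$. Together with (18), this proves (17). □

*Remark 3.2* Take $\mu_k\equiv\mu>0$ and $\|w_0\|=2+3\pi/t$. By (17), at least $t/(6\mu)$ iterations are needed to bring the residual down to $1$. So, for fixed $\varepsilon$, the order $\mu^{-1}$ in Corollary 2.11 is sharp.

*Remark 3.3* If $\mu_k\to0$, the ratio $\|d_k\|/f_k=\sqrt{1+\tau_k^2}$ is unbounded in this example. Indeed, suppose $\{\tau_k\}$ were bounded. Since $R_k\le R_0$, the test (4) would accept every $\alpha$ below a fixed threshold, so $\inf_kg_k>0$. Then (19) would give $\liminf_k(\tau_{k+1}-\tau_k)>0$, a contradiction. Thus Theorem 2.10(b) covers runs on which no bound $\|d_k\|\le cf_k$ holds.

The next example shows that the order $\varepsilon^{-4}$ cannot be improved by any choice of damping.

**Proposition 3.4** *For every sufficiently small $\varepsilon>0$, there are a monotone linear $\vartheta$ on $\mathbb R^3$ of norm at most $2+1/\varpi$, a line $B$ through $0$, and $w_0\in B$ with $\|w_0\|\le2$, such that $f_k\ge\varepsilon$ for all $k\le(256\,t^2\varpi^4\varepsilon^4)^{-1}$.*

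*Proof* Put $a=2\varpi\varepsilon$ and $b=2ta^2$, and let $\vartheta(w)=Aw$, where

$$A=\begin{pmatrix}0&-b&-a\\ b&\varpi^{-1}-2ta&1\\ a&-1&0\end{pmatrix},\qquad w_0=(1,a,0)^T,\qquad B=\mathbb Rw_0.$$

For small $a$, the symmetric part of $A$ is positive semidefinite and the norm bounds hold. Write $w_k=x_kw_0$. The vectors $\vartheta_k=x_k(-ab,a/\varpi,0)^T$ are all parallel, so $d_k=-\vartheta_k$ for every $k$.

Suppose $0<x_k\le1$. The first trial point is $x_k(1+\varpi ab)e_1$, where $\vartheta$ is a positive multiple of $(0,b,a)^T$. At this point the quantities in (6) satisfy

$$s_k=\frac{x_kab}{\sqrt{a^2+b^2}}=\frac{2tx_ka^2}{\sqrt{1+4t^2a^2}},\qquad tr_k^2=tx_k^2a^2(1+\varpi^2b^2).$$

For small $a$ we have $s_k\ge tr_k^2$, so the point is accepted. By (5),

$$x_{k+1}=x_k\Big(1-\frac{\eta a^2b^2}{(a^2+b^2)(1+a^2)}\Big)\in[(1-2b^2)x_k,\ x_k].$$

Thus $x_k\ge1-8t^2a^4k\ge1/2$ in the stated range of $k$, and $f_k\ge x_ka/\varpi\ge\varepsilon$. □

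We turn to operators that are only continuous. We shall use the following extension theorem.

**Lemma 3.5** (Azagra and Mudarra [2]) *Let $K\subset\mathbb R^n$ be compact, let $\phi:K\to\mathbb R$, and let $\xi:K\to\mathbb R^n$ be continuous. Suppose that*

$$\phi(y')\ge\phi(y)+\xi(y)^T(y'-y)\qquad\text{for all }y,y'\in K,$$

*and that equality implies $\xi(y')=\xi(y)$. Then some convex $\Phi\in C^1(\mathbb R^n)$ satisfies $\Phi=\phi$ and $\nabla\Phi=\xi$ on $K$.*

We also need two properties of the maps (7). For $x>0$, the definition gives

$$x\,T_{xg,\mu}(v)=T_{g,\mu}(xv). \tag{20}$$

For $\|g\|,\|g'\|\ge1$,

$$\|T_{g,\mu}(v)-T_{g',\mu}(v')\|\le\|v-v'\|+(1+2\|v'\|)\|g-g'\|. \tag{21}$$

To verify (21), let $\lambda\ge0$. The map $v\mapsto v/(1+\lambda\|v\|)$ is nonexpansive, since its Jacobian is symmetric with eigenvalues in $(0,1]$. Moreover, each of $g/\|g\|^2$, $Q_g$ and $1/(1+\lambda\|g\|)$ changes by at most $\|g-g'\|$ in norm when $g$ is replaced by $g'$.

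The next lemma shows that, under vanishing damping, tiny oscillations of the residual can drive the scaled direction to infinity.

**Lemma 3.6** *Let $\mu_k\to0$, $\Pi:=\{0\}\times\mathbb R^2$ and $p_i:=(0,-1,i/12)^T$. There are vectors $G_k\in\Pi$ with $\|G_k\|\ge1$, and a nondecreasing map $k\mapsto i(k)$ of $\{0,1,\dots\}$ onto itself, with the following property. The sequence $\hat v_{-1}=0$, $\hat v_k=T_{G_k,\mu_k}(\hat v_{k-1})$ satisfies, for all $k\ge0$,*

$$\|\hat v_k-p_{i(k)}\|\le\frac14,\qquad\|G_k-e_2\|\le\frac{2^{-12}}{\|p_{i(k)}\|}. \tag{22}$$

*Proof* Put $g_i:=e_2+2^{-12}\|p_i\|^{-2}(0,i/12,1)^T$, so that $\|g_i\|\ge1$ and $\|g_i-e_2\|=2^{-12}/\|p_i\|$. For $g\in\{g_i,e_2\}$ we have $g^Tp_i=-1$, and hence

$$\|T_{g,\mu}(v)-p_i-Q_g(v-p_i)\|\le\mu\|g\|\|v\|^2.$$

These maps preserve $\Pi$. As $g_i$ and $e_2$ are not parallel, $Q_{e_2}Q_{g_i}$ has norm $c_i<1$ on $\Pi$. Choose $k_i$ so that the right side above is at most $(1-c_i)/48$ whenever $\mu=\mu_k$, $k\ge k_i$ and $\|v-p_i\|\le1/4$.

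Let $v\in\Pi$ satisfy $\|v-p_i\|\le1/6$. At indices beyond $k_i$, apply one step with $g_i$ and then one with $e_2$. After the first step, the distance to $p_i$ is at most $1/4$. After the second, it is at most

$$c_i\|v-p_i\|+\frac{1-c_i}{24}\le\frac16.$$

If this pair of steps is repeated, the distance after each pair is eventually at most $1/12$.

Now define $G_k$ in stages. In stage $0$, take $G_k=e_2$ for $0\le k\le k_1$, so that $\hat v_k=p_0$. Stage $i\ge1$ starts beyond $k_i$, from a point within $1/12$ of $p_{i-1}$ and hence within $1/6$ of $p_i$. It applies the pair $g_i,e_2$ at least once. It ends after a pair at which the distance to $p_i$ is at most $1/12$ and the index exceeds $k_{i+1}$. Let $i(k)$ be the stage containing $k$. □

**Theorem 3.7** *Suppose that $\mu_k\to0$. Let $B=\mathbb Re_1\subset\mathbb R^3$ and $w_0=2e_1$. There is a continuous monotone $\vartheta:\mathbb R^3\to\mathbb R^3$ with $\vartheta(0)=0$ for which Algorithm 1 has $\|\vartheta(w_k)\|\ge1$ for all $k$.*

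*Proof* We first construct an auxiliary run in which the values at the iterates are prescribed separately from those at the trial points. We then find one monotone operator that takes all these values.

*Step 1: a base operator.* Take the data of Lemma 3.6, and define the integer $m(k)$ by $2^{m(k)}\le\|p_{i(k)}\|<2^{m(k)+1}$. This sequence is nondecreasing and takes each value $0,1,\dots$ a finite, nonzero number of times. Put

$$c:=\min\Big\{2^{-7},\ \frac\varpi2,\ \rho,\ \frac1{2t},\ \frac{\eta(2-\eta)t^2}{4}\Big\}.$$

Choose positive numbers $b_0,b_1,\dots$ successively so that

$$b_{m(k)}\le c\,2^{-k-m(k)}\quad(k\ge0),\qquad b_{m+1}\le c\,b_m^4\quad(m\ge0). \tag{23}$$

Each $b_m$ is subject to finitely many upper bounds, so this is possible. In particular, $b_m\le c2^{-m}$.

Let $\psi(0)=0$ and $\psi(b_m)=2^{3-m}$. Extend $\psi$ affinely on each $[b_{m+1},b_m]$ and by a constant beyond $b_0$. Then $\psi$ is continuous and nondecreasing. For $w=(x,y,z)^T$, define

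$$w^\perp:=(0,y,z)^T,\qquad Sw:=(-y,x,0)^T,\qquad\Psi(\sigma):=\int_0^\sigma\psi,\qquad\Phi_0(w):=\Psi(\|w^\perp\|).$$

The function $\Phi_0$ is convex and $C^1$, and it vanishes exactly on $B$. The operator $\Theta:=S+\nabla\Phi_0$ is monotone, with $\Theta(0)=0$.

*Step 2: the auxiliary run.* Write $w_k=x_ke_1$ and set

$$h_k:=2^{-k}b_{m(k)+9},\qquad F_k:=x_kG_k+h_ke_1.$$

Run the algorithm with $F_k$ in place of $\vartheta_k$ in (2)–(3), and with $\Theta$ in place of $\vartheta$ in (4)–(5). As in (8), the vectors $v_k=d_k/\|F_k\|^2$ satisfy $v_k=T_{F_k,\mu_k}(v_{k-1})$. We claim that every line search terminates and that, with $m=m(k)$,

$$1\le x_k\le2,\qquad E_k:=\|x_kv_k-\hat v_k\|\le\tfrac14, \tag{24}$$

$$b_{m+8}\le\alpha_k\|d_k^\perp\|\le b_m,\qquad b_{m+9}\le x_k-x_{k+1}\le4b_m. \tag{25}$$

First, (24) at index $k$ implies (25) at index $k$. The vector $u=x_kv_k$ lies within $1/2$ of $p_{i(k)}$. With $V=\|p_{i(k)}\|\ge1$, this gives

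$$|e_1^Tu|\le\tfrac12,\qquad\tfrac12\le-e_2^Tu\le\tfrac32,\qquad\tfrac12V\le\|u^\perp\|\le\tfrac32V.$$

We have $d_k=(\|F_k\|^2/x_k)u$ and $\|F_k\|\ge x_k\ge1$. Therefore $\|d_k^\perp\|\ge1/2$, $\|d_k\|\le2\|d_k^\perp\|$, and

$$\kappa:=-\frac{(Sw_k)^Td_k}{\|d_k^\perp\|}\in\Big[\frac1{3V},\frac6V\Big]\subset(2^{-m-3},2^{3-m}).$$

Let $\varphi=w_k+\alpha d_k$ be a trial point, and put $\sigma=\alpha\|d_k^\perp\|$. Since $S$ is skew,

$$-\Theta(\varphi)^Td_k=(\kappa-\psi(\sigma))\|d_k^\perp\|.$$

If $\sigma\ge b_m$, this is negative and $\varphi$ is rejected. This applies to the first trial point, for which $\sigma\ge\varpi/2\ge b_m$. If $\sigma\le b_{m+7}$, then $\kappa-\psi(\sigma)\ge2^{-m-4}$ and $\|\Theta(\varphi)\|\le4$. In that case

$$t\alpha\|\Theta(\varphi)\|\|d_k\|^2\le16t\sigma\|d_k^\perp\|\le2^{-m-4}\|d_k^\perp\|,$$

and $\varphi$ is accepted. So the accepted $\sigma$ lies between $\rho b_{m+7}\ge b_{m+8}$ and $b_m$.

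The derivations of (9) and (11) use only (4)–(5), so they apply here with $\Theta$ and $\tilde w=0$. As $\Theta$ is monotone, they give

$$|x_k-x_{k+1}|\le2r_k\le4b_m,\qquad x_k^2-x_{k+1}^2\ge\eta(2-\eta)t^2b_{m+8}^4\ge4b_{m+9}.$$

Hence $0<x_{k+1}<x_k\le2$, and (25) follows.

Next, we prove (24) by induction. For $k=0$, (20)–(21) give $E_0\le h_0\le c$. Let $k\ge1$, and assume (24)–(25) at all earlier indices. By (23), $2\ge x_k\ge2-8c\ge1$. By (20),

$$x_kv_k=T_{G_k+(h_k/x_k)e_1,\ \mu_k}\Big(\frac{x_k}{x_{k-1}}\,x_{k-1}v_{k-1}\Big).$$

Since $\|\hat v_{k-1}\|\le3\cdot2^{m(k-1)}$, inequalities (21), (25) and (23) yield

$$\begin{aligned}E_k&\le E_{k-1}+(x_{k-1}-x_k)\|\hat v_{k-1}\|+(1+2\|\hat v_{k-1}\|)h_k\\&\le E_{k-1}+12\cdot2^{m(k-1)}b_{m(k-1)}+7\cdot2^{m(k)}b_{m(k)}\le E_{k-1}+31c\,2^{-k}.\end{aligned}$$

The same bound holds at the earlier indices, so $E_k\le32c\le1/4$. This proves the claim. In particular, $x_k$ decreases strictly to some $x_\infty\ge1$. Put $w_\infty:=x_\infty e_1$.

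*Step 3: supporting planes at the iterates.* Let $a_k:=F_k-Sw_k=x_k(G_k-e_2)+h_ke_1$. By (22) and (23), $\|a_k\|\le2^{-m(k)-10}$.

Note that $0<h_{k+1}\le h_k/2$. Let $H$ be the convex $C^1$ function on $(-\infty,2]$ that vanishes on $(-\infty,x_\infty]$, has $H'(x_k)=h_k$, and has $H'$ affine on each $[x_{k+1},x_k]$. Then $0<H(x_k)\le h_k$. Define

$$\ell_j(w):=H(x_j)+a_j^T(w-w_j).$$

On $B$, this is the tangent line of $H$ at $x_j$. Thus $\ell_j(xe_1)<H(x)$ for all $x\le2$ with $x\ne x_j$. By (23), $2^{-j}\ge b_{m(j)}$, so $h_j\ge b_{m(j)+9}^2$. For $k>j$, it follows from (25) that

$$H(x_k)-\ell_j(w_k)\ge\tfrac12(h_j-h_{j+1})(x_j-x_{j+1})\ge\tfrac14b_{m(j)+9}^3\ge b_{m(j)+10}. \tag{26}$$

We claim that every trial point $\varphi$ of the auxiliary run satisfies

$$\ell_j(\varphi)\le\tfrac34\Phi_0(\varphi)\qquad\text{for all }j. \tag{27}$$

Let $\varphi$ belong to iteration $k$ and put $\sigma=\|\varphi^\perp\|$. Then $\sigma\ge b_{m(k)+8}$ and $\|\varphi-w_k\|\le2\sigma$, so

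$$\ell_j(\varphi)\le\ell_j(w_k)+2^{-m(j)-9}\sigma.$$

There are two cases.

- If $\sigma\ge2b_{m(j)+10}$, then $\Psi(\sigma)\ge\frac\sigma2\psi(\frac\sigma2)\ge2^{-m(j)-8}\sigma$. Hence $\ell_j(\varphi)\le H(x_k)+\Psi(\sigma)/2$.
- If $\sigma<2b_{m(j)+10}$, then $b_{m(k)+8}<b_{m(j)+9}$, so $k>j$. Now (26) gives $\ell_j(\varphi)\le H(x_k)$.

In both cases (27) follows, because with $m=m(k)$,

$$\Psi(\sigma)\ge\tfrac12b_{m+8}\,\psi(b_{m+9})=2^{-m-7}b_{m+8}\ge b_{m+8}^2\ge4b_{m+9}\ge4H(x_k).$$

*Step 4: interpolation.* Let $K'$ be the closure of the set consisting of $0$, $w_\infty$, and all trial points within distance $1/t$ of their own iterate. This set is compact. Since $\ell_j<0$ at $0$ and $w_\infty$, inequality (27) holds on all of $K'$ by continuity.

In fact, $\ell_j<\Phi_0$ on $K'$. This is clear where $\Phi_0>0$. If $xe_1\in K'$, then $x\le x_\infty$, since otherwise $\ell_l(xe_1)>0$ for large $l$, contrary to (27). Hence $\ell_j(xe_1)<H(x)=0$. As $\ell_k(w_k)>0=\Phi_0(w_k)$, no iterate lies in $K'$.

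The set $K:=K'\cup\{w_k:k\ge0\}$ is compact, and each $w_k$ is isolated in it. Define

$$(\phi,\xi):=(\Phi_0,\nabla\Phi_0)\ \text{ on }K',\qquad(\phi(w_k),\xi(w_k)):=(H(x_k),a_k).$$

The map $\xi$ is continuous, because $a_k\to0=\nabla\Phi_0(w_\infty)$. The remaining hypotheses of Lemma 3.5 hold for the following reasons.

- The affine function attached to $w_j$ is $\ell_j$. It lies strictly below $\phi$ at every other point of $K$.
- The affine function attached to $y\in K'$ is a tangent plane of $\Phi_0$. At $w_k$ it is at most $0<H(x_k)$. At $y'\in K'$ it is at most $\Phi_0(y')$, and equality forces $\nabla\Phi_0(y')=\nabla\Phi_0(y)$.

Let $\Phi$ be the convex $C^1$ extension, and put $\vartheta:=S+\nabla\Phi$. This operator is continuous and monotone, with $\vartheta(0)=0$ and $\vartheta(w_k)=F_k$. It agrees with $\Theta$ at each trial point within distance $1/t$ of its iterate. By the Cauchy–Schwarz inequality, any more distant trial point fails (4) for every operator. Hence the run of Algorithm 1 on $\vartheta$ is the auxiliary run, and $\|\vartheta(w_k)\|=\|F_k\|\ge1$. □

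**Corollary 3.8** *Fix admissible $\varpi,\eta,\rho,t$ and a sequence $\mu_k\ge0$. Consider all solvable problems (1), in all dimensions and with all starting points $w_0\in B$.*

1. *Algorithm 1 converges for every monotone Lipschitz $\vartheta$ if and only if $\sum_k\mu_k=\infty$. The same is true for locally Lipschitz monotone $\vartheta$.*
2. *Algorithm 1 converges for every monotone continuous $\vartheta$ if and only if $\limsup_k\mu_k>0$.*

*Proof* Sufficiency is Theorem 2.10(b) and (a). Necessity follows from Theorems 3.1 and 3.7, respectively. □

## 4 Conclusion

We have identified the damping that the FR-type projection method needs on solvable monotone equations. A divergent sum is necessary and sufficient for Lipschitz operators. For continuous operators, the exact condition is that the damping does not tend to zero. For locally Lipschitz paramonotone operators, the original FR parameter can be used. In the Lipschitz case, the damping may decay like $k^{-1/4}$ without changing the method's worst-case order $\varepsilon^{-4}$.

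These complexity statements concern Algorithm 1 only; anchored extragradient methods have a better order on unconstrained Lipschitz problems [16]. Two questions are left open. One is whether the term $\mu^{-1}\varepsilon^{-3}$ is sharp when $\mu$ and $\varepsilon$ tend to zero together. The other is whether Theorem 3.7 has a counterpart with $B=\mathbb R^n$.
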